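\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}

\title{The sharp rate of model reduction for exit-time control\\ of slow-fast bilinear systems with a hypoelliptic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
We consider slow-fast bilinear stochastic systems that are controlled, over a finite horizon, until the slow variable leaves a bounded $C^2$ or convex domain. The control acts through the noise channels, the fast subsystem is stable and controllable, the running cost is nonnegative and locally Lipschitz, and there is no terminal cost. If the reduced system satisfies the Kalman rank condition, we prove that the value function converges locally uniformly, at rate $\sqrt{\eps\log(1/\eps)}$, to the value of an explicit reduced problem. The limiting noise may be degenerate, the boundary may have characteristic points, and no regularity of the value functions is assumed. An example attains this rate, so the rate $\sqrt\eps$ stated by Kebiri, Neureither and Hartmann does not hold in general. A second example shows that the rank condition cannot be omitted. The proof couples the two control problems directly.

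\section{Introduction}

When a controlled diffusion has slow and fast variables, one would like to eliminate the fast ones before optimising, and to know how much this changes the optimal cost. Kebiri, Neureither and Hartmann \cite{KNH} study this question for bilinear systems that are stopped when the slow variable leaves a bounded domain. Their main theorem states that, under a hypothesis called Condition LQ, classical solutions of the dynamic programming equations converge locally uniformly as the time scale ratio $\eps$ tends to zero. Their appendix states the rate $\sqrt\eps$. The problem goes back to \cite{HLZP}, and a version with uncertain parameters is considered in \cite{BHK}.

Qualitative convergence of singularly perturbed control problems is known in many settings, through viscosity solutions \cite{Evans,AB,BK} or backward equations \cite{GT}; see \cite{CCV} for a reflected slow variable. Rates are known mainly for problems without a boundary. Goldys, Tessitore, Yang and Zhou \cite{GTYZ} obtain $O(\eps)$ estimates for linear-quadratic problems with a fixed horizon from Riccati equations. Ghilli and Marchi \cite{GM} obtain the rate $(\eps|\log\eps|)^{\beta/2}$ in the whole space, when the fast variable is uncontrolled and enters only through a $\beta$-H\"older source term.

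An exit time is a serious complication when the limiting noise is degenerate, which Condition LQ allows. Sharp estimates for killed hypoelliptic diffusions, such as those of Gobet and Menozzi \cite{GoMe}, assume that the boundary is non-characteristic. For a constant degenerate diffusion matrix, no bounded smooth domain has this property. Ramil and Rousset \cite{RR} show that even solutions of linear boundary value problems can be discontinuous at the boundary when characteristic and non-characteristic points coexist.

This paper determines the worst-case reduction error in this degenerate setting. It improves the theorem of \cite{KNH} in three respects.
\begin{enumerate}
\item We prove the rate $\sqrt{\eps\log(1/\eps)}$ when the reduced system is controllable, and we show that it is attained. The example satisfies all standing assumptions of \cite{KNH}, so the logarithm is not an artefact of the method.
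\item We do not assume that the dynamic programming equations have classical solutions. Convex domains with corners and general nonnegative Lipschitz running costs are covered.
\item Without any rank condition on the reduced system, we enclose the value between the reduced values of two nearby domains.
\end{enumerate}
Two corrections to \cite{KNH} are needed along the way. The control coefficients of the limit differ from those given there. Also, controllability of the reduced system, which is used in \cite{KNH} as a consequence of Condition LQ, has to be assumed: without it, locally uniform convergence can fail.

The proof builds on several known ideas. Letting one controlled system track another goes back to Krasovskii and Subbotin \cite{KS}. Averaging by means of a Poisson equation is standard \cite{PS}. Adapted shifts of the noise that reach a target before an exit time were used by Thalmaier \cite{Th} for elliptic diffusions. To our knowledge, the new ingredients are a tracking scheme that loses only $O(\sqrt\eps)$ in control energy although the controls are unbounded, the barrier estimate of Lemma \ref{lem:barrier}, and the shift of Lemma \ref{lem:steer}, which points outward at the exit time of a controlled hypoelliptic process.

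\subsection{Set-up and problem statement}

The state consists of a slow part $X\in\R^{n_s}$ and a fast part $Y\in\R^{n_f}$. Given a bounded open set $D\subset\R^{n_s}$, a horizon $T<\infty$ and a running cost $q\ge0$, the value function is
\begin{equation}\label{value}
V^\eps(t,x,y)=\inf_u\E\left[\int_t^\tau\Big(q(X_s)+\frac12|u_s|^2\Big)ds\right],\qquad (X_t,Y_t)=(x,y),
\end{equation}
where $\tau=T\wedge\inf\{s\ge t:X_s\notin D\}$. As in \cite{FS}, the infimum runs over all filtered probability spaces carrying a Brownian motion $W$ in $\R^m$, and over all progressively measurable, square integrable controls. The cost of \cite{KNH} is $q(x)=\frac12x^\top Q_0x$. We look for a control problem in $\R^{n_s}$ whose value $V$ approximates $V^\eps$, and for the size of $V^\eps-V$.

\subsection{Outline}

Section \ref{sec:sys} describes the dynamics. Section \ref{sec:red} introduces the reduced problem and states the main theorem. Section \ref{sec:ex} contains the two examples, and Section \ref{sec:out} lists what remains open. The error estimates are proved in the appendix.

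\section{Singularly perturbed bilinear control systems}\label{sec:sys}

Throughout the paper,
\[
h=\sqrt\eps,\qquad \ell=\log(1/\eps),\qquad \omega=\sqrt{\eps\log(1/\eps)} .
\]
The system of \cite{KNH}, with a scalar control $u$, is
\begin{equation}\label{full}
\begin{aligned}
dX&=(A_{11}X+h^{-1}A_{12}Y)\,ds+b_1(X,Y)u\,ds+C_1\,dW,\\
dY&=(h^{-1}A_{21}X+h^{-2}A_{22}Y)\,ds+h^{-1}b_2(X,Y)u\,ds+h^{-1}C_2\,dW,
\end{aligned}
\end{equation}
where $b_i(x,y)=N_{i1}x+N_{i2}y+B_i$ and all blocks are independent of $\eps$. We write $A$ and $C$ for the full drift and noise matrices. We say that \textbf{Condition LQ$'$} holds if:
\begin{enumerate}
\item $\binom{b_1(x,y)}{b_2(x,y)}$ lies in the range of $\binom{C_1}{C_2}$ for all $(x,y)$;
\item $A_{22}$ is Hurwitz and $(A_{22},C_2)$ is controllable;
\item $q$ is nonnegative and locally Lipschitz;
\item $D$ is bounded and open, and it is convex or has a $C^2$ boundary.
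\end{enumerate}
The setting of \cite{KNH} under Condition LQ is a special case. That condition also sets the terminal cost to zero. In addition it requires $(A,C)$ to be controllable, which we do not need.

\subsection{The control as a drift of the noise}

By item 2, the operator $L_0=\frac12C_2C_2^\top\colon\nabla^2+(A_{22}y)\cdot\nabla$ has the invariant measure $\pi=\mathcal N(0,\Sigma)$, where $\Sigma>0$ solves $A_{22}\Sigma+\Sigma A_{22}^\top=-C_2C_2^\top$. Put
\[
\eta(y)=\binom{1}{\Sigma^{-1/2}y}\in\R^{1+n_f},\qquad\text{so that}\qquad\int\eta\eta^\top d\pi=\mathrm{Id}.
\]
By item 1, there is an affine map $\Theta\colon\R^{n_s}\to\R^{m\times(1+n_f)}$ with
\begin{equation}\label{factor}
b_i(x,y)=C_i\Theta(x)\eta(y),\qquad i=1,2 .
\end{equation}
Thus the control replaces $dW$ by $dW+\Theta(X)\eta(Y)u\,ds$.

\section{Model reduction}\label{sec:red}

Let
\[
K=-A_{12}A_{22}^{-1},\qquad\bar A=A_{11}+KA_{21},\qquad\bar C=C_1+KC_2 .
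\]
The singular terms cancel in the equation for $Z=X+hKY$:
\begin{equation}\label{Z}
dZ=\bar AX\,ds+\bar C\big(\Theta(X)\eta(Y)u\,ds+dW\big).
\end{equation}
The reduced system has a control $v$ with values in $\R^{1+n_f}$ and reads
\begin{equation}\label{red}
d\bar X=\bar A\bar X\,ds+\bar C\big(\Theta(\bar X)v\,ds+dW\big).
\end{equation}
In terms of the original data, its control coefficient is
\begin{equation}\label{coeff}
\bar C\Theta(x)=\Big[\,(N_{11}+KN_{21})x+B_1+KB_2\ \Big|\ (N_{12}+KN_{22})\Sigma^{1/2}\,\Big].
\end{equation}
Let $\rho$ be the signed distance to $\partial D$, negative in $D$, and let $D_r=\{\rho<r\}$. Define
\[
V_r(t,x)=\inf_v\E\left[\int_t^{\tau_r}\Big(q(\bar X_s)+\frac12|v_s|^2\Big)ds\right],\qquad V=V_0,
\]
where $\bar X_t=x$ and $\tau_r=T\wedge\inf\{s\ge t:\bar X_s\notin D_r\}$. Since $q\ge0$, the value $V_r$ is nondecreasing in $r$.

\subsubsection*{Remark}
The general formulas for the reduced control coefficients in \cite{KNH} carry the pseudoinverse of $C_1$ as a factor, so they vanish when $C_1=0$. This is not the case for (\ref{coeff}). For linear systems, (\ref{coeff}) gives the familiar coefficient $B_1+KB_2$, which is also the one used in the numerical example of \cite{KNH} and in \cite{BHK}. The last $n_f$ columns describe the effect of controls that oscillate with the fast variable.

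\subsection{Convergence of the control value}

\begin{Theorem}\label{thm}
Let Condition LQ$'$ hold.
\begin{enumerate}
\item[(a)] There is a constant $c$ such that, for all small $\eps$, all $(t,x)\in[0,T]\times D$ and all $|y|\le\sqrt\ell$,
\begin{equation}\label{sandwich}
V_{-c\omega}(t,x)-c\omega\ \le\ V^\eps(t,x,y)\ \le\ V_{c\omega}(t,x)+c\omega .
\end{equation}
\item[(b)] Suppose also that $(\bar A,\bar C)$ is controllable, and let $\mathcal K\subset D$ be compact. There is a constant $c_{\mathcal K}$ such that, on $[0,T]\times\mathcal K$ and for all small $\delta>0$,
\begin{equation}\label{lip}
V_\delta-V_{-\delta}\le c_{\mathcal K}\,\delta ,
\end{equation}
and such that, for all small $\eps$,
\begin{equation}\label{rate}
\sup_{t\in[0,T],\ x\in\mathcal K,\ |y|\le\sqrt\ell}|V^\eps(t,x,y)-V(t,x)|\le c_{\mathcal K}\sqrt{\eps\log(1/\eps)} .
\end{equation}
\end{enumerate}
\end{Theorem}

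The next result shows that neither the rate nor the rank condition in (b) can be improved away.

\begin{Theorem}\label{thm:sharp}
Among the problems that satisfy Condition LQ$'$, with $(A,C)$ controllable, $q$ quadratic and $D$ smooth and convex, there are the following.
\begin{enumerate}
\item[(a)] A problem with $(\bar A,\bar C)$ controllable for which, at some $x\in D$,
\[
\liminf_{\eps\to0}\frac{V(0,x)-V^\eps(0,x,0)}{\sqrt{\eps\log(1/\eps)}}>0 .
\]
\item[(b)] A problem with $\bar C=0$ for which $V^\eps(0,\cdot,0)$ has no locally uniform limit in $D$.
\end{enumerate}
\end{Theorem}

Theorem \ref{thm} is proved in the appendix, and Theorem \ref{thm:sharp} in Section \ref{sec:ex}.

\subsection{Formal derivation of the limiting equation}

The following computation explains (\ref{red}); it is not used in the proofs. By (\ref{factor}), the nonlinear term in the dynamic programming equation of (\ref{value}) is
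\[
-\tfrac12\big|\eta(y)^\top\Theta(x)^\top(C_1^\top\nabla_x+h^{-1}C_2^\top\nabla_y)V^\eps\big|^2 .
\]
Equation (\ref{Z}) suggests $V^\eps(t,x,y)\approx V(t,x+hKy)$, which turns this term into $-\frac12|\eta^\top\Theta^\top\bar C^\top\nabla V|^2$. Averaging with respect to $\pi$ leads to
\[
-\partial_tV=\bar LV+q-\tfrac12|\Theta^\top\bar C^\top\nabla V|^2,\qquad \bar L=\tfrac12\bar C\bar C^\top\colon\nabla^2+(\bar Ax)\cdot\nabla .
\]
This is the dynamic programming equation of the reduced problem.

\section{Examples}\label{sec:ex}

For a continuous path $X$ on $[0,T]$, write
\[
\tau_r(X)=T\wedge\inf\{s:\rho(X_s)\ge r\},\qquad F_r(X)=\int_0^{\tau_r(X)}q(X_s)\,ds .
\]
We denote by $U$ the solution of (\ref{red}) with $v=0$.

\subsection{The logarithm is needed}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Consider
\[
dX^1=(X^2+h^{-1}Y)\,ds-dW^1,\qquad dX^2=u\,ds+dW^2,\qquad dY=-h^{-2}Y\,ds+h^{-1}dW^1 .
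\]
Here $K=(1,0)^\top$, and the reduced system is the double integrator $d\bar X^1=\bar X^2ds$, $d\bar X^2=v^1ds+dW^2$. In the variables $(Z,Y)$, the full system splits into this double integrator and the equation for $Y$. Hence $(A,C)$ and $(\bar A,\bar C)$ are controllable. Take $q(x)=\frac12x_2^2$, $T=3$, $x=(0,1)$, $y=0$, and a smooth bounded convex domain with
\[
(-1,1)\times(-2,2)\subset D\subset\{x_1<1\}.
\]
Condition LQ$'$ holds.

Let $X$ be the uncontrolled slow process under $P$. Then $X=U-hKY$, where $U$ depends only on $W^2$ and $Y$ only on $W^1$. We use the variational formula for bounded functionals of Brownian motion \cite{BD,Le}. It says that $V(0,x)=-\log\E\exp(-F_0(U))$, and that an optimal control is the drift of $W^2$ under $dQ=\exp(V(0,x)-F_0(U))\,dP$. Under $Q$, the process $W^1$ is still an independent Brownian motion. Applying the same control to the full system therefore gives
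\[
V(0,x)-V^\eps(0,x,0)\ge\E^Q[F_0(U)-F_0(X)] .
\]
The density of $Q$ is bounded above and below, independently of $\eps$. So it suffices to prove that, for some $c>0$,
\begin{equation}\label{two}
\E(F_0(X)-F_0(U))^+=O(h),\qquad\E(F_0(U)-F_0(X))^+\ge c\,\omega .
\end{equation}
Since $q(X)=q(U)$, the two costs differ only through their exit times.

For the first bound, put $t_j=\tau_{jh}(U)$. Estimate (\ref{lip}), applied with $\Theta=0$ and $q=1$, gives $\E[t_j-t_0]=O(jh)$ uniformly in $j$; when $jh$ is not small this is trivial. If $\tau_0(X)>t_j$, then $|Y_{t_j}|\ge j$. Given $U$, this has probability at most $2e^{-j^2}$, because $Y_s$ is a centred Gaussian of variance at most $1/2$. Hence
\[
\E(\tau_0(X)-t_0)^+\le\sum_{j\ge0}\E\big[(t_{j+1}-t_j)1_{\{\tau_0(X)>t_j\}}\big]\le\sum_{j\ge0}2e^{-j^2}\E[t_{j+1}-t_0]=O(h).
\]

For the second bound, work on the event $\{\sup_{s\le3}|W^2_s|\le\frac12\}$, which has positive probability. There $U^2\in[\frac12,\frac32]$, and $U$ exits through $\{x_1=1\}$ at the time $t_0\in[\frac23,2]$. On $J=[t_0-\frac25\omega,\,t_0-\frac15\omega]$ we have $U^1\ge1-\frac35\omega$. Therefore $\tau_0(X)\le t_0-\frac15\omega$ as soon as
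\begin{equation}\label{maxY}
\max_J(-Y)\ge\tfrac35\sqrt\ell .
\end{equation}
Up to an exponentially small error, $Y$ on $J$ is a stationary Ornstein--Uhlenbeck process of variance $1/2$, observed for $n=\omega/(5\eps)$ relaxation times. The maximum of such a process, divided by $\sqrt{\log n}$, tends to $1$ in probability \cite{Pi}. Since $\log n\sim\ell/2$ and $1/\sqrt2>3/5$, the event (\ref{maxY}) has conditional probability at least $1/2$ given $U$, for small $\eps$. On it, $F_0(U)-F_0(X)\ge\omega/40$. This proves (\ref{two}).
\end{proof}

\subsection{The reduced rank condition is needed}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
Let $\bar A$ be the rotation of $\R^2$ by a right angle, let $K=(1,0)^\top$, and take $b_1=0$, $b_2=0$ and
\[
dX=(\bar AX+h^{-1}KY)\,ds-K\,dW,\qquad dY=-h^{-2}Y\,ds+h^{-1}dW .
\]
Then $\bar C=0$ and $dZ=(\bar AZ-h\bar AKY)\,ds$. The pair $(\bar A,\bar AK)$ is controllable, and hence so is $(A,C)$. Let $D=\{x_1^2/4+x_2^2<1\}$, $q(x)=\frac12|x|^2$ and $T=2\pi$.

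The reduced trajectories are circles. For small $|r|$ we have $V_r(0,(a,0))=\pi a^2$ if $0<a<1$, and $V_r(0,(a,0))\le\pi a^2/4$ if $1<a<2$. By (\ref{sandwich}), any pointwise limit of $V^\eps(0,\cdot,0)$ is discontinuous at $(1,0)\in D$.

On the other hand, $V^\eps(0,\cdot,\cdot)$ is continuous on $D\times\R$. Indeed, by the Markov property it is the locally uniform limit of $\E\,V^\eps(s,X_s,Y_s)$ as $s\downarrow0$. That expectation is continuous in the initial point, because $(X_s,Y_s)$ is a nondegenerate Gaussian vector. Locally uniform convergence is therefore impossible.
\end{proof}

\subsection{Discussion}

In the first example the boundary has a flat piece on which the reduced noise has no normal component, whereas the fast fluctuation $hKY$ has one. The reduced process is carried to this piece by its drift alone, and it spends a time of order $\omega$ within distance $\omega$ of it. This time contains a power of $1/\eps$ relaxation times of $Y$. The exit is thus decided by an extreme value of $Y$, of order $\sqrt\ell$, and not by a typical one.

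\section{Conclusions and outlook}\label{sec:out}

Under Condition LQ$'$ and the Kalman condition for the reduced system, the worst-case error of model reduction is of exact order $\sqrt{\eps\log(1/\eps)}$. Sharpness refers to the whole class; we do not claim that the logarithm is present for every system, for instance when $\bar C$ has full row rank. The proof uses that the cost increases with the exit time, so it does not cover a general terminal cost. It also uses that the control acts through the noise. We leave open whether these two restrictions can be removed.

\appendix
\section{Proofs and technical lemmas}

By time homogeneity we take $t=0$; all constants are uniform over bounded horizons. We write $\lesssim$ and $O(\cdot)$ for bounds with deterministic constants that do not depend on $\eps$, on the displacement of the boundary, or on the initial point. In Section \ref{sec:dom} they may depend on $\mathcal K$. The norm of $L^n(P)$ is $\|\cdot\|_n$.

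We use three properties of $D$. There is $r_*\in(0,1]$ such that:
\begin{itemize}
\item[(D1)] for $|r|\le r_*$, the set $D_r$ has an exterior ball of radius $r_*$ at each point of $\{\rho=r\}$;
\item[(D2)] $\mathrm{vol}\{r<\rho<r'\}\lesssim r'-r$ for $-r_*\le r<r'\le r_*$;
\item[(D3)] some bounded Lipschitz vector field $\nu$ satisfies $\rho(x+\delta\nu(x))\ge\rho(x)+3\delta$ for $|\rho(x)|\le r_*$ and $0\le\delta\le r_*$.
\end{itemize}
If $\partial D$ is $C^2$, then $\rho$ is $C^2$ near $\partial D$, and one takes $\nu=3\nabla\rho$ there. If $D$ is convex, then $\rho$ is convex, and near $\partial D$ one takes for $\nu(x)$ a large multiple of $x-x_*$, with $x_*\in D$ fixed. In both cases (D2) follows from the coarea formula.

The values $V^\eps$ and $V_r$, $|r|\le r_*$, do not depend on the data outside $D_1$. We may thus assume that $\Theta\in C_c^2$ and that $q\ge0$ is bounded and Lipschitz. Put $\Lambda=1+T\sup q$. The \emph{energy} of a control $a$ is $\En=\frac12\int_0^T|a_s|^2ds$. A control can be switched off at the exit time, so
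\[
V^\eps=\inf\E[F_0(X)+\En],\qquad V_r=\inf\E[F_r(\bar X)+\En].
\]

\subsection{Three auxiliary lemmas}

The first two lemmas apply to each of these problems, and $F$ denotes the corresponding functional.

\begin{Lemma}\label{lem:energy}
For $0<\vartheta\le\frac12$ there is a control whose cost exceeds the value by $O(\vartheta)$ and whose energy satisfies
\begin{equation}\label{tail}
\En\lesssim\log(1/\vartheta),\qquad P(\En>\lambda)\lesssim e^{-\lambda/\Lambda}\quad(\lambda\ge0).
\end{equation}
The constants depend only on $\Lambda$.
\end{Lemma}

\begin{proof}
Take a $\vartheta$-optimal control and let $\phi(\lambda)=\E(\En-\lambda)^+$, so that $\phi(0)\le\Lambda$. Switch the control off when its accumulated energy reaches $\lambda$. The new cost minus the old one is at most $\Lambda P(\En>\lambda)-\phi(\lambda)$, and it is at least $-\vartheta$. Hence $\phi\le\vartheta-\Lambda\phi'$ almost everywhere. Integrating gives
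\[
P(\En>\lambda+1)\le\phi(\lambda)\le\vartheta+\Lambda e^{-\lambda/\Lambda}.
\]
The control switched off at energy $1+\Lambda\log(1/\vartheta)$ has the required properties.
\end{proof}

For a progressively measurable process $\kappa$ in $\R^m$, put $\|\kappa\|_*=\|\int_0^T|\kappa|^2ds\|_2^{1/2}$.

\begin{Lemma}\label{lem:girsanov}
Let $X'$ be the slow, or reduced, state obtained from a control with energy $\En$ when $dW$ is replaced by $dW+\kappa\,ds$. Then the value is at most
\[
\E[F(X')+\En]+O\big((1+\|\En\|_2)\|\kappa\|_*\big).
\]
\end{Lemma}

\begin{proof}
Keep the control process, and switch $\kappa$ off when $\int|\kappa|^2ds$ reaches $1$. This changes $X'$ only on an event of probability at most $\|\kappa\|_*$. So we may assume that $k=\int_0^T|\kappa|^2ds\le1$. Let $M_j$ be the stochastic exponential of $-j\int\kappa\cdot dW$ at time $T$. Under $M_1\,dP$, the process $W+\int\kappa\,ds$ is a Brownian motion, so the value is at most $\E[M_1(F(X')+\En)]$. Moreover,
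\[
\E(M_1-1)^2=\E[M_2(e^k-1)]\le2\|M_2\|_2\|k\|_2\le2e^2\|\kappa\|_*^2 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The third lemma bounds the remaining lifetime at a point from which the boundary can be reached by a short move in a noise direction. It holds uniformly near characteristic points.

\begin{Lemma}\label{lem:barrier}
Let $|r|\le r_*$, $\delta>0$ and $z\in\R^m$. Suppose that $\rho(x)\le r-\delta$ and $\rho(x+\bar Cz)\ge r$. Then the uncontrolled reduced process started at $x$ satisfies $\E\,\tau_r(U)\lesssim|z|^2/\delta$.
\end{Lemma}

\begin{proof}
After shortening $z$, we have $\rho(x+\bar Cz)=r$. Let $x_e$ be the centre of the exterior ball at this point. Put
\[
G=|\cdot-x_e|^2-r_*^2,\qquad S=\bar C^\top\nabla G,\qquad s=|S(x)| .
\]
Then $G\ge0$ on $\overline{D_r}$ and $G(x)\ge2r_*\delta$. Since $G$ is convex and $G(x+\bar Cz)=0$, we also have $G(x)\le s|z|$. Consequently $G(x)/s^2\le|z|^2/G(x)\lesssim|z|^2/\delta$, and it suffices to show that $\E\,\tau_r(U)\lesssim G(x)/s^2$.

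Let $c_1$ be a uniform bound for $|\bar LG|$ on $D_r$, and let $\lambda=s^2/(8c_1+8)$. If $G(x)\ge\lambda$, the claim follows from $\tau_r\le T$. Otherwise, let $\sigma$ be the minimum of $\tau_r(U)$ and the first time at which $G(U)=\lambda$ or $|S(U)-S(x)|=s/2$. Along the path up to $\sigma$, the function $\Phi=G-G^2/(2\lambda)$ satisfies
\[
\Phi\ge G/2,\qquad\bar L\Phi=(1-G/\lambda)\bar LG-|S|^2/(2\lambda)\le-1 .
\]
It\^o's formula gives $\E\sigma+\frac12\E G(U_\sigma)\le G(x)$. As $S$ is affine, $\E|S(U_\sigma)-S(x)|^2\lesssim\E\sigma\le G(x)$. By Markov's inequality, $P(\sigma<\tau_r)\lesssim G(x)/s^2$. Finally, $\E\tau_r\le\E\sigma+TP(\sigma<\tau_r)$, and $s$ is bounded.
\end{proof}

\subsection{Comparison of the two control problems}

We prove Theorem \ref{thm}(a). Let $\delta=c_0\omega$. One system, the \emph{leader}, uses a control $a$ given by Lemma \ref{lem:energy} with $\vartheta=h$; its energy is $\En$. We construct a control for the other system, the \emph{follower}. Case L gives the lower bound in (\ref{sandwich}), and case U gives the upper bound. We abbreviate $\eta=\eta(Y)$.
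\[
\begin{array}{l|l|l}
&\text{case L},\ \varsigma=1&\text{case U},\ \varsigma=-1\\\hline
\text{leader}&(X,Y)\text{ with domain }D,\ u=a&\bar X\text{ with domain }D_\delta,\ v=a\\
\text{follower}&\bar X\text{ with domain }D_{-\delta}&(X,Y)\text{ with domain }D\\
\text{filter, }p_0=0&h\dot p=\eta u-p&h\dot p=v-\eta\eta^\top p\\
\text{residual}&g=|u-\eta\cdot p|&g=|v-p|\\
\text{filtered control}&b=p&b=\eta\cdot p\\
\text{follower's control}&v=(1-Mh|p|)\,b&u=(1-Mh|p|)\,b
\end{array}
\]
The leader is driven by $dW$ and the follower by $dW+\varsigma\kappa\,ds$. With $Z=X+hKY$, the drift $\kappa$ is defined by
\begin{equation}\label{kappa}
\begin{gathered}
h\dot\xi=\Theta(X)\eta u-\Theta(\bar X)v-\kappa,\qquad\zeta=\xi-\varsigma\Theta(Z)p,\qquad Z^*=Z-\varsigma h\bar C\Theta(Z)p,\\
\kappa=h(1+I)^2\zeta+\big(\Theta(Z^*)-\Theta(\bar X)\big)v,\qquad\dot I=(1+I)^2|\zeta|^2,\qquad\xi_0=0,\quad I_0=0 .
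\end{gathered}
\end{equation}
Here $h\xi$ is the accumulated difference between the inputs of the two systems, and $\kappa$ serves to keep it small. Put
\[
\Gamma_t=h|p_t|^2+\int_0^tg^2\,ds .
\]
We shall see that the follower saves a fixed fraction of $\Gamma$ in energy.

Let $\sigma$ be the first time at which the horizon is reached, one of the two systems leaves its domain, or
\[
\Gamma_t=8\Lambda,\qquad\text{or}\qquad|Y_t|=R\sqrt\ell,\qquad\text{or}\qquad\int_0^t|\kappa|^2ds=1 .
\]
After $\sigma$, both $\kappa$ and the follower's control are set to zero. The constants are chosen in the order $R$, $M$, $c_0$, and then $\eps$ is taken small.

The coupled equations have additive noise and locally Lipschitz coefficients, with local Lipschitz constants proportional to $1+|a_s|$. They therefore have a unique local solution. Up to $\sigma$, all state variables except $I$ are bounded. Steps 2 and 3 below hold with the same constants if we also stop when $I$ reaches a given level, and the resulting bound on $I$ excludes explosion.

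We denote by $w$ a power of $1+|Y|^2$ with a fixed integer exponent, which may change from line to line. On $[0,\sigma]$, each such $w$ is bounded by a power of $\ell$, and $|p|\lesssim h^{-1/2}$. In particular $Mh|p|\le1$ for small $\eps$. It follows that
\begin{equation}\label{crude}
\begin{gathered}
|u|\le|\eta||p|+g,\qquad|v|\le|p|+g,\qquad h|\dot p|\lesssim w(|p|+g),\\
\int_0^\sigma(g^2+|\kappa|^2)\,ds\lesssim1,\qquad\int_0^\sigma|p|^2ds\lesssim\ell^2 .
\end{gathered}
\end{equation}
For the last bound, recall that $\En\lesssim\ell$. In case L, $p$ is the convolution of $\eta u$ with a probability density. In case U, $|p|\le|v|+g$. The constants in (\ref{crude}), and hence those in Steps 1 and 2, do not depend on $M$.

\medskip\noindent\emph{Step 1: the fast variable.}
Let $dY^0=h^{-2}A_{22}Y^0ds+h^{-1}C_2dW$ with $Y_0^0=y$. On each time interval of length $\eps$, the supremum of $|Y^0-\E Y^0|$ has a uniformly sub-Gaussian tail. Since $|y|\le\sqrt\ell$, a union bound shows that $\Omega_0=\{\sup_{s\le T}|Y^0_s|\le c\sqrt\ell\}$ has probability at least $1-\eps$ for a suitable $c$.

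Let $\bar\sigma=\sigma$ in case L, and $\bar\sigma=\tau_0(X)\ge\sigma$ in case U. For $t\le\bar\sigma$ and some $\lambda>0$, variation of constants and the Cauchy--Schwarz inequality give
\begin{align*}
|Y_t-Y^0_t|&\lesssim\frac1h\int_0^te^{-\lambda(t-s)/h^2}\Big(1+1_{\{s\le\sigma\}}\big(|\eta|^2|p|+|\eta|g+|\kappa|\big)\Big)ds\\
&\lesssim1+R^2\ell h^{1/2}+\Big(\int_0^{t\wedge\sigma}(1+|Y|^2)g^2ds\Big)^{1/2},
\end{align*}
with constants independent of $R$. For small $\eps$ we have $R^2\ell h^{1/2}\le1$. Square the inequality and apply Gronwall's lemma, using $\int_0^\sigma g^2ds\le8\Lambda$. This yields $\sup_{t\le\bar\sigma}|Y_t|\lesssim1+\sup_{t\le T}|Y^0_t|$. We can thus fix $R$ so that
\begin{equation}\label{Ybound}
\sup_{t\le\bar\sigma}|Y_t|<R\sqrt\ell\qquad\text{on }\Omega_0 .
\end{equation}

\medskip\noindent\emph{Step 2: the Poisson equation.}
Let $f$ be a polynomial with $\int f\,d\pi=0$. Then $L_0\chi=-f$ has a polynomial solution. Indeed, $L_0$ is block triangular with respect to the degree. Its eigenvalues in degree $n\ge1$ are sums of $n$ eigenvalues of $A_{22}$, hence nonzero. On polynomials of bounded degree, its range thus has codimension one, and it is contained in the kernel of $\pi$.

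Let $\phi\in C^1(\R^{1+n_f})$ be positively homogeneous of degree $j\in\{2,3\}$, or let $\phi=1$ and $j=0$. It\^o's formula for $h^2\chi(Y)\phi(p)$, together with (\ref{crude}), gives
\begin{equation}\label{poisson}
\int_0^\sigma f(Y)\phi(p)\,ds=-h^2\big[\chi(Y)\phi(p)\big]_0^\sigma+h\int_0^\sigma O(wP_j)\,ds+h\int_0^\sigma O(w|p|^j)\,dW,
\end{equation}
where $P_j=|p|^j(1+|p|+g+|\kappa|)+j|p|^{j-1}g$, the last term being absent for $j=0$.

For $j=0,2$ we have $hP_j\lesssim h^{1/2}(1+|p|^2+g^2+|\kappa|^2)$ and $h^2|p|^{2j}\lesssim h(1+|p|^2)$. By (\ref{crude}) and the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{avg2}
\Big\|\int_0^\sigma f(Y)\phi(p)\,ds\Big\|_n\lesssim h^{1/3}\qquad(j=0,2)
\end{equation}
for each fixed $n$.

Put $\Psi=(\eta\cdot p)^2-|p|^2$. Since $\int\eta\eta^\top d\pi=\mathrm{Id}$, this is a finite sum of terms $f(Y)\phi(p)$ with $j=2$. In case U, $|p|^2\le2|a|^2+2g^2$. In case L, $|p|^2\le2|a|^2+2g^2-\Psi$. Apply (\ref{avg2}) to $\Psi$ and to $f=w-\int w\,d\pi$. We find that
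\[
\Ac:=1+\int_0^\sigma w(1+|p|^2)\,ds
\]
is at most $O(1+\En)$ plus a term whose $L^n$ norms are $O(h^{1/3})$. By (\ref{tail}),
\begin{equation}\label{A}
\|\Ac\|_n\lesssim1\quad\text{for each }n,\qquad P(\Ac>c\,\ell)\lesssim h\quad\text{for some }c .
\end{equation}

For $j=3$ we have $h^2|p|^3\lesssim h^{1/2}$ and $hP_3\lesssim h^{1/4}(|p|^3+g^2+|\kappa|^2)$. Let $S=\E\int_0^\sigma|p|^3ds$, which is finite. Taking expectations in (\ref{poisson}) gives $|\E\int_0^\sigma f(Y)\phi(p)\,ds|\lesssim h^{1/5}(1+S)$. Therefore, for small $\eps$,
\begin{equation}\label{cubic}
\E\int_0^\sigma w|p|^3ds\lesssim1+S,\qquad\E\int_0^\sigma|p||b|^2ds\ge\frac S2-1 .
\end{equation}

Finally, we estimate the mean of (\ref{poisson}) for $\Psi$ more carefully. The boundary term is $O(hw\Gamma_\sigma)$, which is at most $\Gamma_\sigma/8$ for small $\eps$. By Young's inequality and $h|p|\le1$, the drift term has an integrand bounded by
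\[
\tfrac18g^2+|\kappa|^2+O\big(hw(|p|^2+|p|^3)\big).
\]
With (\ref{A}) and (\ref{cubic}), we obtain a constant $c_*$, independent of $M$, such that
\begin{equation}\label{Psi}
\Big|\E\int_0^\sigma\Psi\,ds\Big|\le\frac14\E\Gamma_\sigma+\E\int_0^\sigma|\kappa|^2ds+c_*h(1+S).
\end{equation}
We fix $M=2c_*$.

\medskip\noindent\emph{Step 3: the distance between the two paths.}
In both cases, $\eta u-v=\varsigma h\dot p+O(hw|p|^2)$. Also $X-Z=O(h|Y|)$ and $Z-Z^*=O(h|p|)$. Hence
\[
h^{-1}\big(\Theta(X)\eta u-\Theta(Z^*)v\big)=\varsigma\Theta(Z)\dot p+O\big(w|u|+w|p|^2+|p||v|\big).
\]
By (\ref{Z}), $d\Theta(Z)=O(1+w|u|+|\kappa|)\,ds+O(1)\,dW$. When these relations are inserted in (\ref{kappa}), the terms with $\dot p$ cancel, and
\[
d\zeta=-(1+I)^2\zeta\,ds+\alpha\,ds+\beta\,dW,\qquad|\alpha|+|\beta|^2\lesssim w(1+|p|^2)+g^2+|\kappa|^2 .
\]
Thus $\int_0^\sigma(|\alpha|+|\beta|^2)\,ds\lesssim\Ac$, and It\^o's formula gives
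\[
|\zeta_t|^2+2I_t=2\int_0^t\zeta\cdot(\alpha\,ds+\beta\,dW)+\int_0^t|\beta|^2ds .
\]
Let $\hat\zeta=\sup_{t\le\sigma}|\zeta_t|$. The Burkholder--Davis--Gundy inequality yields $\|\hat\zeta^2+I_\sigma\|_n\lesssim\|(1+\hat\zeta)\Ac\|_n$. By Young's inequality and (\ref{A}),
\begin{equation}\label{zeta}
\|\hat\zeta\|_n+\|I_\sigma\|_n\lesssim1\qquad\text{for each }n .
\end{equation}
The equation for $I$ also gives the pathwise bounds
\begin{equation}\label{I}
\int_0^\sigma|\zeta|^2ds=\int_0^\sigma\frac{dI}{(1+I)^2}\le1,\qquad\int_0^\sigma(1+I)^4|\zeta|^2ds\le(1+I_\sigma)^3 .
\end{equation}
In particular, $\int_0^\sigma|\xi|\,ds\lesssim\sqrt\Ac$.

Put $\Delta=X-\bar X-h\bar C\xi$. From (\ref{Z}), (\ref{red}) and (\ref{kappa}),
\[
\Delta_t=hK(y-Y_t)+\int_0^t\bar A(\Delta+h\bar C\xi)\,ds\qquad(t\le\sigma).
\]
Gronwall's lemma and (\ref{A}) give
\begin{equation}\label{Delta}
\sup_{t\le\sigma}|\Delta_t|\lesssim\omega+h\sqrt\Ac,\qquad\E\int_0^\sigma|X-\bar X|\,ds\lesssim\omega .
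\end{equation}
Next, $Z^*-\bar X=\Delta+hKY+h\bar C\zeta$ and $\int_0^\sigma|v|^2ds\lesssim\Ac$. By (\ref{I}) and (\ref{Delta}),
\[
\int_0^\sigma|\kappa|^2ds\lesssim h^2(1+I_\sigma)^3+(\omega^2+h^2\Ac+h^2\hat\zeta^2)\Ac .
\]
Together with (\ref{A}) and (\ref{zeta}), this shows that
\begin{equation}\label{ksmall}
\|\kappa\|_*\lesssim\omega .
\end{equation}

\medskip\noindent\emph{Step 4: the follower's energy.}
In both cases, multiplying the filter equation by $2p$ and completing the square gives
\[
\Gamma_\sigma+\int_0^\sigma|b|^2ds=\int_0^\sigma|a|^2ds+\varsigma\int_0^\sigma\Psi\,ds .
\]
The follower's energy $\En'$ satisfies $2\En'\le\int_0^\sigma(1-Mh|p|)|b|^2ds$. Take expectations, and use (\ref{cubic}), (\ref{Psi}), (\ref{ksmall}) and $\omega^2\lesssim h$. Because $M=2c_*$, the terms containing $S$ cancel. We obtain
\begin{equation}\label{saving}
\E\En'\le\E\En-\tfrac38\E\Gamma_\sigma+O(h).
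\end{equation}
Moreover $\En'\lesssim\Ac$, so $\|\En'\|_2\lesssim1$.

\medskip\noindent\emph{Step 5: the follower's cost after $\sigma$.}
Let $\mathcal R\le\Lambda$ be the running cost of the follower between $\sigma$ and its own exit time, capped at $T$. Let
\[
\Omega_1=\Big\{|Y_\sigma|<R\sqrt\ell,\quad\int_0^\sigma|\kappa|^2ds<1,\quad|\Delta_\sigma|\le\delta/2\Big\}.
\]
If $c_0$ is large, then $P(\Omega_1^c)\lesssim h$ by (\ref{Ybound}), (\ref{A}), (\ref{Delta}) and (\ref{ksmall}). On $\{\Gamma_\sigma=8\Lambda\}$ we have $\mathcal R\le\Gamma_\sigma/8$. On the rest of $\Omega_1$ we have $\mathcal R=0$, unless $\sigma<T$, the leader is on its boundary, and the follower is still inside its domain. Call this last event $\Omega_2\subset\Omega_1$. It is determined at time $\sigma$.

In case L, on $\Omega_2$,
\[
\rho(\bar X_\sigma)<-\delta,\qquad\rho(\bar X_\sigma+h\bar C\xi_\sigma)=\rho(X_\sigma-\Delta_\sigma)\ge-\delta/2 .
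\]
The follower is uncontrolled after $\sigma$. By Lemma \ref{lem:barrier} with $r=-\delta/2$, the conditional mean of its remaining lifetime is $O(h^2|\xi_\sigma|^2/\delta)$.

In case U, on $\Omega_2$,
\[
\rho(X_\sigma)<0,\qquad\rho(X_\sigma-h\bar C\xi_\sigma)=\rho(\bar X_\sigma+\Delta_\sigma)\ge\delta/2 .
\]
Start the uncontrolled reduced process $U$ from $X_\sigma$ at time $\sigma$. By (\ref{Z}),
\[
X_t-U_t=hK(Y_\sigma-Y_t)+\int_\sigma^t\bar A(X-U)\,ds .
\]
If $c_0$ is large, then (\ref{Ybound}) gives $|X-U|\le\delta/2$ on $[\sigma,\tau_0(X)]$ on the event $\Omega_0$. There, $X$ leaves $D$ no later than $U$ leaves $D_{\delta/2}$. Lemma \ref{lem:barrier} with $r=\delta/2$ bounds the conditional mean lifetime of $U$ by $O(h^2|\xi_\sigma|^2/\delta)$.

In both cases, therefore,
\[
\E\mathcal R\le\tfrac18\E\Gamma_\sigma+O(h)+O(h/\delta)\,\E\big[h|\xi_\sigma|^2\big].
\]
We have $h|\xi_\sigma|^2\lesssim\Gamma_\sigma+h\hat\zeta^2$, and $h/\delta\to0$ as $\eps\to0$. So $\E\mathcal R\le\frac14\E\Gamma_\sigma+O(h)$ for small $\eps$.

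By (\ref{Delta}), the expected running costs of the two systems up to $\sigma$ differ by $O(\omega)$. The leader's running cost after $\sigma$ is nonnegative. Adding (\ref{saving}), we get
\[
\E[F(\text{follower})+\En']\le\E[F(\text{leader})+\En]+O(\omega).
\]
By Lemma \ref{lem:girsanov}, (\ref{ksmall}) and the choice of $a$, the follower's value is at most the leader's value plus $O(\omega)$. That is,
\[
V_{-\delta}\le V^\eps+O(\omega)\qquad\text{and}\qquad V^\eps\le V_\delta+O(\omega).
\]
Since $V_r$ is monotone in $r$, this proves Theorem \ref{thm}(a).\qed

\subsection{Dependence on the domain and convergence of the value function}\label{sec:dom}

Assume now that $(\bar A,\bar C)$ is controllable. We use the following small-time bound for the Gramian \cite{Se}:
\begin{equation}\label{gram}
\int_0^se^{\bar At}\bar C\bar C^\top e^{\bar A^\top t}\,dt\ \ge\ c\,s^{2n_s-1}\,\mathrm{Id}\qquad(0<s\le1),\quad c>0 .
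\end{equation}
It has two consequences. The transition density of $U$ over time $s$ is $O(s^{-n_s^2})$. Also, the system $\dot H=\bar AH+\bar C\beta$ can be steered from $H'$ to $H''$ in time $s$ by a control that is linear in $(H',H'')$ and satisfies $|\beta|\lesssim s^{-2n_s}(|H'|+|H''|)$.

Let $x\in\mathcal K$, and let $\delta$ be small. Let $\bar X$ be driven by the control $v$ that Lemma \ref{lem:energy} provides for $V_{-\delta}$ with $\vartheta=\delta$. Put
\[
\tau=\tau_{-\delta}(\bar X),\qquad d_t=|\rho(\bar X_t)+\delta|,\qquad k=4n_s^2+1 .
\]
Call the path \emph{$r$-regular} if:
\begin{itemize}
\item[(R1)] $|\bar X_t-\bar X_s|\le|t-s|^{1/3}$ whenever $|t-s|\le r^4$;
\item[(R2)] every subinterval of $[0,T]$ of length $r^4$ contains a time $t$ with $d_t\ge2r^k$.
\end{itemize}

\begin{Lemma}\label{lem:regular}
For each $n$, the path fails to be $r$-regular with probability $O(r^n)$ as $r\to0$, uniformly in small $\delta$.
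\end{Lemma}

\begin{proof}
First let $v=0$. The $\frac25$-H\"older norm of $U$ has all moments, and (R1) can fail only if this norm exceeds $r^{-4/15}$. For (R2), fix $j$ and take the time grid of mesh $r^4/(j+1)$. By (D2) and the density bound, the conditional probability of $d_t<2r^k$ at a grid point, given the path up to the previous grid point, is $O(r^{k-4n_s^2})=O(r)$. If (R2) fails, this happens at $j$ consecutive positive grid points. That has probability $O(r^{j-4})$, and $j$ is arbitrary.

For general $v$, switch the control off at energy $\lambda$. Since $\Theta$ is bounded, Girsanov's theorem and the Cauchy--Schwarz inequality give, for every Borel set $\mathcal B$ of paths,
\[
P(\bar X\in\mathcal B)\le P(\En>\lambda)+e^{c\lambda}P(U\in\mathcal B)^{1/2}.
\]
Take $\lambda=n\Lambda\log(1/r)$. Then use (\ref{tail}), and the first part with a sufficiently large exponent.
\end{proof}

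\begin{Lemma}\label{lem:steer}
There is a progressively measurable process $\beta$ such that the solution of $\dot H=\bar AH+\bar C\beta$, $H_0=0$, satisfies
\[
|H_\tau-\nu(\bar X_\tau)|\le1\quad\text{on }\{\tau<T\},\qquad\Big\|\sup_{t\le T}\big(|H_t|+|\beta_t|\big)\Big\|_n\lesssim1\quad\text{for each }n .
\]
\end{Lemma}

\begin{proof}
We keep the continuous process
\[
m_t=\max\{d_t,\ 1-|H_t-\nu(\bar X_t)|\}
\]
positive up to time $\tau$. This gives the first assertion, because $d_\tau=0$ on $\{\tau<T\}$.

Fix a small $r_0>0$, depending on $\mathcal K$, such that $r_0\le d_0$ for all small $\delta$. Let $r_{i+1}=r_i^k/2$. The construction runs in stages $i=0,1,\dots$ until time $\tau$, after which $\beta=0$. Stage $i$ begins with $m\ge r_i$. It ends, and stage $i+1$ begins, if $m$ falls to $r_{i+1}$.

In stage $i$, write $r=r_i$ and divide time into steps of length $r^{4k}$. A step beginning at time $s$ is \emph{active} if $d_s\ge r^k$. In an active step we use the control that steers $H$ to $\nu(\bar X_s)$ by the end of the step. Otherwise the step is \emph{idle}, and $\beta=0$.

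We claim that, if the path is $r$-regular, then $m>r^k/2$ from the beginning of stage $i$ up to and including $\tau$. During an active step, (R1) gives $d_t\ge r^k-r^{4k/3}>r^k/2$. At the end of such a step, $|H-\nu(\bar X)|=O(r^{4k/3})$, which is at most $1-r$.

Now consider a maximal run of idle steps. It begins with $|H-\nu(\bar X)|\le1-r$. Indeed, either it follows an active step, or it opens the stage, in which case $m\ge r>d$. Throughout the run, $d_t<r^k+r^{4k/3}<2r^k$. By (R2), the run lasts at most $r^4$. During this time $H$ moves by $O(r^4)$, and $\nu(\bar X)$ moves by $O(r^{4/3})$. Hence $m\ge r-O(r^{4/3})>r^k/2$ if $r_0$ is small enough. This proves the claim.

Let $i_*$ be the index of the last stage. By the claim and Lemma \ref{lem:regular}, $P(i_*>i)=O(r_i^n)$ for every $n$. Thus $i_*<\infty$ almost surely, and $m_\tau>0$. Since $r_{i+1}=r_i^k/2$, all moments of $1/r_{i_*}$ are bounded.

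It remains to bound $H$ and $\beta$. Let $H^{(i)}$ be the value of $H$ at the beginning of stage $i$. Each step of that stage begins with $|H|\lesssim1+|H^{(i)}|$, because $\nu$ is bounded. So there is a constant $c$ such that
\[
1+|H|+|\beta|\le r_i^{-c}(1+|H^{(i)}|)
\]
throughout the stage. As $r_{i+1}\le r_i^2$, we have $\prod_{i\le i_*}r_i\ge r_{i_*}^2$. Hence $\sup_{t\le T}(|H_t|+|\beta_t|)\lesssim r_{i_*}^{-2c}$, which has bounded moments.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(b)]
Let $X'=\bar X+\delta H$. This process starts at $x$ and solves (\ref{red}) with the same control $v$, and with $dW$ replaced by $dW+\kappa\,ds$, where
\[
\kappa=\delta\beta+\big(\Theta(\bar X)-\Theta(X')\big)v .
\]
By Lemma \ref{lem:steer} and (\ref{tail}), $\|\kappa\|_*\lesssim\delta$. On $\{\tau<T\}$, Lemma \ref{lem:steer} and (D3) give
\[
\rho(X'_\tau)\ge\rho\big(\bar X_\tau+\delta\nu(\bar X_\tau)\big)-\delta\ge\delta .
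\]
Thus $\tau_\delta(X')\le\tau$. Since $q$ is nonnegative and Lipschitz,
\[
F_\delta(X')\le F_{-\delta}(\bar X)+O\big(\delta\sup_{t\le T}|H_t|\big).
\]
Lemma \ref{lem:girsanov} now gives $V_\delta\le V_{-\delta}+O(\delta)$, which is (\ref{lip}). Finally, take $\delta=c\omega$. Since $V_{-\delta}\le V\le V_\delta$, the estimates (\ref{sandwich}) and (\ref{lip}) imply (\ref{rate}).
\end{proof}

\end{document}
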